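# Greedy Outlier Deletion Is Universal, up to Constants and a Fixed Set of Discarded Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

The Greedy Algorithm for Robust Denoising (GARD) fits least squares, deletes the observation with the largest residual, and repeats. Its known guarantees need a large principal angle between the regression subspace and the coordinate subspaces. We show that a much weaker property governs the algorithm.

Suppose that, on a given design, some estimator of arbitrary complexity tolerates a constant fraction of adversarial responses, with mean absolute prediction error proportional to the inlier noise. Alternatively, suppose that $\ell_1$ regression corrects a constant fraction exactly. We prove that GARD then tolerates a smaller constant fraction, with the same type of error bound, once a small set of rows depending only on the design is discarded. The constants do not depend on the sample size or the dimension.

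The discarded set cannot be omitted in general, and we give no efficient way to compute it from the design alone. It can be learned from a bounded number of failed instances whose outlier positions are disclosed. It is not needed for sufficiently tall $p$-stable random designs, $1<p<2$, although their principal angle tends to zero with the dimension under every weighting of the rows.

## 1 Introduction

Deleting the worst-fitting observation and fitting again is one of the oldest ways to deal with outliers. Papageorgiou, Bouboulis and Theodoridis [1] cast this procedure, which they call GARD, as an instance of Orthogonal Matching Pursuit (OMP). They proved recovery under a condition on the principal angle between the column space of the design and the subspaces spanned by a few coordinates. In their simulations GARD was more accurate than $\ell_1$ methods.

The available theory suggests the opposite ranking. The success of $\ell_1$ regression is characterized by an inequality between $\ell_1$ norms. Guarantees for greedy least-squares methods rest on Euclidean conditions, which can be far more demanding. It is natural to ask whether this gap is real: on which designs does greedy deletion tolerate a constant fraction of outliers?

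We show that, up to constants and a fixed set of discarded rows, it does so on every design where any stable estimator does. Stability is measured by the mean absolute prediction error (Definition 1). The results are as follows.

- If some estimator stably corrects a constant fraction of outliers, then so does GARD, after discarding a small set $B$ of rows that depends only on the design (Theorem 3 and Corollary 1).
- If $\ell_1$ regression exactly corrects $\alpha n$ outliers among $n$ observations, then GARD, after discarding $B$, corrects $\lfloor cn\rfloor$ outliers, with $c=\exp(-O(\log^2(2/\alpha)))$ (Theorem 2).
- Under either hypothesis, $t$ randomly placed outliers with adversarial values are corrected with probability $1-O(t/n)$, and no rows need be discarded. Also, a suitable $B$ can be learned from a bounded number of failures, if the outlier positions are disclosed after each (Theorem 3).
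- For designs with $m$ columns, i.i.d. symmetric $p$-stable entries and $n\gtrsim m^{1/(p-1)}$, where $1<p<2$, unmodified GARD corrects a constant fraction of adversarial outliers with high probability (Theorem 4). No weighting of the rows keeps the principal angle of these designs away from zero as $m$ grows (Theorem 5).

Two limitations should be stated. The fraction that we obtain for GARD is much smaller than the one assumed for the competing estimator. Moreover, the set $B$ is obtained from the design by an existence argument. Some such set is necessary: there are designs on which $\ell_1$ regression corrects $n/63$ outliers and a single outlier defeats unmodified GARD (Proposition 2).

Section 2 reviews the known conditions, and Section 3 describes the algorithm. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

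**Notations:** We write $[n]=\{1,\dots,n\}$. For $v\in\mathbb R^n$ and $U\subseteq[n]$, the vector $v_U\in\mathbb R^n$ agrees with $v$ on $U$ and vanishes elsewhere. The complement of $U$ is $U^c$, and $e_i$ is the $i$-th standard basis vector. The design $X\in\mathbb R^{n\times m}$ has full column rank, and $V$ denotes its column space.

## 2 Preliminaries and related work

We use the model of [1],
$$y=X\theta_0+u_0+\eta,\qquad \|\eta\|_2\le\epsilon_0. \tag{1}$$
The nonzero entries of $u_0$ are the outliers. Both $u_0$ and $\eta$ may be chosen with full knowledge of $X$ and $\theta_0$. An estimator is any function of $X$, $y$ and $\epsilon_0$.

**Definition 1.** An estimator $\theta_*$ is *$(k,C_0)$-stable* on $X$ if, for every $\epsilon_0\ge0$ and all data (1) with at most $k$ outliers,
$$\frac1n\|X(\theta_*-\theta_0)\|_1\le C_0\frac{\epsilon_0}{\sqrt n}.$$

Stability includes exact recovery when $\epsilon_0=0$. It is implied by the corresponding bound on the root mean square prediction error.

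### 2.1 Conditions on the principal angle

The cosine of the smallest principal angle at level $k$ is
$$\delta_k=\max\{\|v_U\|_2/\|v\|_2:\ 0\ne v\in V,\ |U|\le k\}.$$
In [1], GARD is shown to recover $s$ outliers from noiseless data when
$$\delta_s^2<\frac{\min_{i\in\operatorname{supp}u_0}|u_{0,i}|}{2\|u_0\|_2}.$$
The right side is at most $1/(2\sqrt s)$. Versions that need no knowledge of the noise are studied in [2].

The dependence on the outlier values disappears if some inliers may be deleted as well. Zhang's theorem on OMP [3], applied to the projection onto $V^\perp$, shows that GARD corrects a constant fraction of outliers whenever $\delta_{\lfloor\alpha n\rfloor}$ is bounded away from $1$ for some fixed $\alpha>0$. Temlyakov [4] analyzes OMP under inequalities between $\ell_1$ and Hilbert norms. These must hold for subsets of every size, and at the exponent that gives nearly linear iteration counts they are a weak-$\ell_2$ form of a sparse eigenvalue bound.

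Hard thresholding for robust regression uses Euclidean conditions as well [5]. For heavy-tailed covariates, it has been combined with a filtering step that restores such conditions [6].

### 2.2 Conditions on the $\ell_1$ norm

By *$\ell_1$ regression* we mean the minimization of $\|y-X\theta\|_1$. Its exact recovery is governed by the null space property; see [7, 8], and [9] for Gaussian designs. This property is known to be weaker than restricted isometry [10, 11]. We use it with an arbitrary constant.

**Definition 2.** Let $0<\alpha<1$ and $C\ge1$. The design is *$(\alpha,C)$-spread* if
$$\|v\|_1\le C\|v_{U^c}\|_1\qquad\text{for all }v\in V\text{ and }|U|\le\alpha n.$$

The next statement follows from standard arguments; compare [12, 13].

**Proposition 1.** Let $1\le k<n$.

(a) If $\theta_0$ is the unique solution of $\ell_1$ regression for all noiseless data with at most $k$ outliers, then $X$ is $(k/n,\,2)$-spread.

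(b) If some estimator is $(k,C_0)$-stable on $X$, then $X$ is $(k/n,\,4C_0^2n/k)$-spread.

*Proof.* Let $v=X\theta\neq0$. It suffices to treat the set $U$ of the $k$ largest entries of $|v|$. Put $y=v_U$.

(a) These are noiseless data with parameter $0$. Hence $\|v_U\|_1<\|y-v\|_1=\|v_{U^c}\|_1$.

(b) We also have $y=X\theta-v_{U^c}$. With $\epsilon_0=\|v_{U^c}\|_2$, both $0$ and $\theta$ are therefore admissible parameters for $y$. Stability and the triangle inequality give $\|v\|_1\le2C_0\sqrt n\,\|v_{U^c}\|_2$. Every entry outside $U$ has absolute value at most $\|v\|_1/k$, so
$$\|v\|_1^2\le 4C_0^2\,n\,\frac{\|v\|_1}{k}\,\|v_{U^c}\|_1. \qquad\square$$

## 3 Greedy Algorithm for Robust Denoising (GARD)

We allow the algorithm to begin with some rows already discarded. For $B=\emptyset$ it is the algorithm of [1].

> **Algorithm 1: GARD started from $B$**
>
> **Input:** $X$, $y$, $\epsilon_0$ and $B\subseteq[n]$. Set $k=0$ and $T_0=B$.
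>
> 1. Let $\theta^{(k)}$ minimize $\|(y-X\theta)_{T_k^c}\|_2$, and put $r^{(k)}=(y-X\theta^{(k)})_{T_k^c}$.
> 2. If $\|r^{(k)}\|_2\le\epsilon_0$, stop and return $\theta_*=\theta^{(k)}$.
> 3. Choose $j$ maximizing $|r_j^{(k)}|$. Set $T_{k+1}=T_k\cup\{j\}$, increase $k$ by one, and go to step 1.

The residual $r^{(k)}$ vanishes on $T_k$ and is orthogonal to $V$. Since the next fit is at least as good as the current one on the remaining rows,
$$\|r^{(k+1)}\|_2^2\le\|r^{(k)}\|_2^2-\|r^{(k)}\|_\infty^2. \tag{2}$$

**Remark 1.** Our guarantees use the selection rule only through (2). They therefore hold also for the rule that deletes the row whose removal lowers the residual sum of squares the most. That is the largest normalized residual rule of Baarda's data snooping [14].

## 4 Theoretical results

The argument has two parts. A long run of GARD forces some vector of $V$ to place a noticeable share of its $\ell_1$ mass on the outlier set. In a spread design, only boundedly many disjoint sets can carry such a share.

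### 4.1 General results

**Lemma 1.** Let $S$ and $B$ be disjoint, and let $\operatorname{supp}u_0\subseteq S\cup B$. Suppose that GARD started from $B$ makes $K$ deletions and that $\|r^{(K)}\|_2>\|\eta\|_2$. Put $G=(S\cup T_K)^c$. If $N\ge0$ satisfies
$$\|v_S\|_1^2\le N\|v_G\|_2^2\qquad\text{for all }v\in V,$$
then $K<4|S|+2\pi N$.

The proof is in Appendix A. Note that the hypothesis concerns the set $S$ as a whole. A single row may account for almost all of $N$.

For $S\subseteq[n]$, define
$$\rho(S)=\max_{0\ne v\in V}\frac{\|v_S\|_1}{\|v\|_1}.$$

**Lemma 2.** Let $X$ be $(\alpha,C)$-spread and let $0<\rho_0<1$. Every family of pairwise disjoint sets $S$ with $\rho(S)>\rho_0$ has fewer than
$$J=\lceil 2/\alpha\rceil^{\lceil4C\ln(1/\rho_0)\rceil}$$
members.

The proof is in Appendix B. The bound involves neither $n$ nor $m$.

For a norm $\|\cdot\|_\star$ on $\mathbb R^m$, let $\mathcal E_\star(k,\epsilon_0)$ be the minimax error on $X$. This is the infimum, over all estimators, of the worst value of $\|\theta_*-\theta_0\|_\star$ over data (1) with at most $k$ outliers.

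**Lemma 3.** Let $X$ be $(\alpha,C)$-spread. Suppose that GARD stops at step $k$ and that $U=T_k\cup\operatorname{supp}u_0$ has at most $\alpha n$ elements. Then, for every norm $\|\cdot\|_\star$,
$$\frac1n\|X(\theta_*-\theta_0)\|_1\le 2C\frac{\epsilon_0}{\sqrt n}
\qquad\text{and}\qquad
\|\theta_*-\theta_0\|_\star\le4\,\mathcal E_\star(\lfloor\alpha n\rfloor,\epsilon_0). \tag{3}$$

*Proof.* Put $\Delta=\theta_*-\theta_0$ and $v=X\Delta$. On $U^c$ we have $v=\eta-r^{(k)}$, so $\|v_{U^c}\|_2\le2\epsilon_0$. The first bound follows from $\|v\|_1\le C\sqrt n\,\|v_{U^c}\|_2$.

The vector $v_U/2$ is admissible data with parameter $0$. It also equals $X\Delta/2-v_{U^c}/2$, so it is admissible with parameter $\Delta/2$. Every estimator errs by at least $\|\Delta\|_\star/4$ in one of these two cases. $\square$

For the rest of this section, $X$ is $(\alpha,C)$-spread, $\alpha n\ge16$, and
$$K=\Big\lfloor\frac{\alpha n}{2}\Big\rfloor,\qquad \rho_0=\frac{\sqrt\alpha}{6C},\qquad s=\Big\lfloor\frac{\alpha n}{16J}\Big\rfloor, \tag{4}$$
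where $J$ is given by Lemma 2. We call a set $S$ *heavy* if $\rho(S)>\rho_0$.

**Theorem 1.** Let $B$ and $S$ be disjoint sets of at most $\alpha n/16$ rows each, and suppose that $S$ is not heavy. For all data (1) with $\operatorname{supp}u_0\subseteq S\cup B$, GARD started from $B$ stops after at most $K$ deletions, and (3) holds.

*Proof.* Suppose that GARD has not stopped after $K$ deletions. Then $\|r^{(K)}\|_2>\epsilon_0\ge\|\eta\|_2$. The set $S\cup T_K$ has at most $K+\alpha n/8\le\alpha n$ elements. With $G$ its complement, every $v\in V$ satisfies
$$\|v_S\|_1\le\rho_0\|v\|_1\le\rho_0C\|v_G\|_1\le\rho_0C\sqrt n\,\|v_G\|_2.$$
Lemma 1 applies with $N=\alpha n/36$ and gives
$$K<\Big(\frac14+\frac{\pi}{18}\Big)\alpha n<\frac7{16}\alpha n\le\frac{\alpha n}2-1\le K,$$
a contradiction. Lemma 3 now gives (3). $\square$

Choose a maximal family of pairwise disjoint heavy sets of size at most $s$, and let $B_X$ be its union. By Lemma 2 and maximality,
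$$|B_X|\le(J-1)s\le\frac{\alpha n}{16},\qquad\text{and no }S\subseteq B_X^c\text{ with }|S|\le s\text{ is heavy}. \tag{5}$$
The set $B_X$ depends on $X$, $\alpha$ and $C$, but not on the responses.

### 4.2 The presence of outliers only

**Theorem 2.** Let $\epsilon_0=0$, and suppose that there are at most $s$ outliers.

(i) GARD started from $B_X$ returns $\theta_0$.

(ii) The unique solution of $\ell_1$ regression on the rows outside $B_X$ is $\theta_0$.

In particular, suppose that $\ell_1$ regression on $X$ exactly corrects every set of $k=\alpha n$ outliers. Then GARD, started from a fixed set of at most $k/16$ rows, exactly corrects every set of $\lfloor cn\rfloor$ outliers, where $c=\exp(-O(\log^2(2/\alpha)))$.

*Proof.* Put $S=\operatorname{supp}u_0\setminus B_X$. By (5), $S$ is not heavy, so (i) follows from Theorem 1.

For (ii), let $G=(S\cup B_X)^c$ and $0\neq v\in V$. Then $\|v_G\|_1\ge\|v\|_1/C>0$, and
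$$\|v_S\|_1\le\rho_0C\|v_G\|_1<\|v_G\|_1.$$
Moving the fit from $X\theta_0$ to $X\theta_0+v$ increases the objective by at least $\|v_G\|_1-\|v_S\|_1>0$.

The last assertion follows from Proposition 1(a), with $C=2$ and $c=\alpha/(16J)$. $\square$

### 4.3 The presence of both inlier and outlier noise

The following is our main result. We say that GARD *succeeds* if it stops after at most $K$ deletions and (3) holds.

**Theorem 3.** Let $X$ be $(\alpha,C)$-spread with $\alpha n\ge16$, and let $K$, $J$ and $s$ be as in (4).

(i) *Adversarial positions.* GARD started from $B_X$ succeeds on all data (1) with at most $s$ outliers. In particular, it is $(s,2C)$-stable.

(ii) *Random positions.* Let $S$ be a uniformly random set of $t$ rows, where $1\le t\le\alpha n/16$. With probability at least $1-2Jt/n$, GARD started from $\emptyset$ succeeds on all data (1) with $\operatorname{supp}u_0\subseteq S$.

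(iii) *Learning the starting set.* Consider any sequence of instances of (1) on $X$, each with at most $s$ outliers. The instances may be chosen adaptively. Begin with $B=\emptyset$, and run GARD from $B$ on each instance. If it has not stopped after $K$ deletions, declare a failure, obtain the outlier positions of that instance, and add them to $B$. Then fewer than $J$ failures occur, and GARD succeeds on every other instance.

*Proof.* (i) Apply Theorem 1 with $S=\operatorname{supp}u_0\setminus B_X$, using (5).

(ii) Cut a random permutation of $[n]$ into $\lfloor n/t\rfloor\ge n/(2t)$ disjoint blocks of size $t$. Each block has the distribution of $S$, and by Lemma 2 fewer than $J$ blocks are heavy. Taking expectations shows that $S$ is heavy with probability at most $2Jt/n$. If $S$ is not heavy, Theorem 1 applies.

(iii) While fewer than $J$ failures have occurred, $|B|\le(J-1)s\le\alpha n/16$. By Theorem 1, at each failure the set $\operatorname{supp}u_0\setminus B$ is heavy. These sets are pairwise disjoint, so Lemma 2 excludes a $J$-th failure. On every other instance GARD stops within $K$ deletions, and Lemma 3 applies. $\square$

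**Corollary 1.** For a sequence of designs with $n\to\infty$ and arbitrary dimensions $m$, the following are equivalent. In each statement the constants are independent of $n$, and $n$ is sufficiently large.

(a) For some $c>0$ and $C_0$, each design admits a $(\lfloor cn\rfloor,C_0)$-stable estimator.

(b) For some $\alpha$ and $C$, each design is $(\alpha,C)$-spread.

(c) For some $c>0$ and $C_0$, GARD started from a set that depends only on the design is $(\lfloor cn\rfloor,C_0)$-stable.

All three hold if $\ell_1$ regression exactly corrects a constant fraction of outliers. Conversely, they imply that it does so after a fixed set of rows is discarded.

*Proof.* Proposition 1(b) gives (a)⇒(b), Theorem 3(i) gives (b)⇒(c), and (c)⇒(a) is immediate. The last two assertions are Proposition 1(a) and Theorem 2(ii). $\square$

**Remark 2.** No bound on the running time is assumed in (a). Thus, if a design permits stable correction of a constant fraction of outliers at all, then a fixed list of rows and at most $n/2+1$ least-squares fits suffice to correct a smaller constant fraction.

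**Remark 3.** The noise level need not be known if $K$ is. Make $K$ deletions, stopping earlier only if the residual vanishes. Under the hypotheses of Theorem 1, its proof shows that the final residual has norm at most $\|\eta\|_2$. Hence (3) holds with $\epsilon_0=\|\eta\|_2$.

## 5 Examples

### 5.1 Heavy-tailed designs

Let the rows of $X$ be independent copies of a random vector $x$, and put $\|\theta\|_x=\mathbb E|x^T\theta|$. We consider two cases.

(A) The matrix $\mathbb E\,xx^T$ is finite and nonsingular, and $(\mathbb E(x^T\theta)^2)^{1/2}\le\Gamma\|\theta\|_x$ for all $\theta$. Put $R=\Gamma\sqrt{m/n}$.

(B) The coordinates of $x$ are independent copies of a variable $\xi$ with $\mathbb Ee^{it\xi}=e^{-|t|^p}$, where $1<p<2$. Put $R=\sqrt{\pi/2}\,m^{1/p}n^{1/p-1}$.

**Theorem 4.** There are constants $c,C_1>0$, depending only on $\Gamma$ in case (A) and only on $p$ in case (B), such that the following holds with probability at least $1-C_1R$. For all data (1) with at most $cn$ outliers, GARD started from $\emptyset$ returns an estimate with
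$$\|\theta_*-\theta_0\|_x\le5\epsilon_0/\sqrt n.$$

The proof is in Appendix C. Success with probability $0.99$ therefore needs only $n=O(m)$ observations in case (A), and $n=O(m^{1/(p-1)})$ in case (B). No covariates are filtered or normalized.

### 5.2 The principal angle cannot be repaired by weighting

Multiplying the rows by weights creates no new outliers, so one might hope to deduce Theorem 4 from the results of Section 2.1 after a suitable weighting. In case (B) this is impossible, even if zero weights are allowed.

**Theorem 5.** In case (B), fix $c\in(0,1)$. There are constants $m_0$ and $C_2$, depending only on $p$ and $c$, such that for $m\ge m_0$ the following holds with probability at least $1-(m+1)e^{-c^2n/8}$. For every diagonal matrix $W$ with $WX\ne0$,
$$1-\delta_{\lfloor cn\rfloor}(WX)^2\le C_2\,m^{1-2/p}.$$

*Proof.* Choose $A$ with $\mathbb P(|\xi|>A)\le c/4$. The quantity $t^p\,\mathbb P(|\xi|>t)$ has a positive limit as $t\to\infty$ [15, Property 1.2.15]. Hence there is $b>0$ such that $\mathbb P(\|x\|_\infty\le bm^{1/p})\le c/4$ for all large $m$.

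Let $Z$ be the set of rows whose entries are all at most $bm^{1/p}$ in absolute value. By Hoeffding's inequality, with the stated probability, $|Z|\le cn/2$ and every column has at most $cn/2$ entries larger than $A$ in absolute value.

Write $W=\operatorname{diag}(w_i)$, $\kappa=1-\delta_{\lfloor cn\rfloor}(WX)^2$ and $\Omega=\sum_{i\notin Z}w_i^2$. If $\Omega=0$, the column space of $WX$ is supported on $Z$, so $\kappa=0$. Otherwise, apply the definition of $\delta$ to column $j$ of $WX$ and the set $Z\cup\{i:|X_{ij}|>A\}$. This gives
$$\kappa\sum_iw_i^2X_{ij}^2\le A^2\Omega.$$
Summing over $j$, and keeping only the rows outside $Z$ on the left, yields $\kappa\,b^2m^{2/p}\,\Omega\le mA^2\Omega$. $\square$

### 5.3 The starting set cannot be omitted

**Proposition 2.** For every integer $n_0\ge1$ there is a design with $m=1$ and $n=63n_0+1$ on which $\ell_1$ regression exactly corrects $n_0+1$ outliers, while GARD started from $\emptyset$ fails with one outlier and no noise.

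*Proof.* Let the first entry of $X$ be $x_1=3n_0$. For $l=0,\dots,5$, add $2^ln_0$ entries equal to $2^{-l}$. The $n_0+1$ largest entries have sum $4n_0$, and the others have sum $5n_0$. As in the proof of Theorem 2(ii), $\ell_1$ regression corrects $n_0+1$ outliers.

Take $\theta_0=0$ and $y=e_1$. Suppose that the first row has not been deleted and that the largest remaining inlier entry is $2^{-l}$. The current fit $\theta$ is positive, and the largest inlier residual has absolute value $2^{-l}\theta$. The normal equation gives
$$3n_0\,|r_1|=\theta\sum_{\text{remaining inliers}}x_i^2\le\theta\sum_{l'\ge l}n_02^{-l'}\le2n_02^{-l}\theta.$$
So $|r_1|\le\frac23\,2^{-l}\theta$, and an inlier is deleted. GARD therefore deletes every inlier and returns $1/(3n_0)\ne\theta_0$. $\square$

A random set of $t$ rows contains the first row with probability $t/n$. The order of the failure probability in Theorem 3(ii) is thus optimal.

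## 6 Conclusions

For constant fractions of outliers, and up to a fixed set of discarded rows, greedy deletion and $\ell_1$ regression work on every design that admits an estimator stable in mean absolute prediction error. A principal angle bounded away from zero is sufficient for GARD, but it is not necessary, even after reweighting.

Three questions remain. We do not know the best dependence of the correctable fraction on $\alpha$ and $C$. We do not know whether a suitable starting set can be computed efficiently from $X$ alone. Finally, the implication (c)⇒(b) of Corollary 1 uses stability, and we have not shown that exact recovery of noiseless data by GARD already forces the design to be spread.

## Appendix A. Proof of Lemma 1

The one-step estimate (7) is of the type used in [16] and [3, Lemma A.3], and tracking a reciprocal of the residual energy is a device from [17]. Grothendieck's inequality was used by Kozbur [18] to bound the size of a model chosen by forward selection. Here it provides weights that remain valid throughout the run.

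We use its positive semidefinite case [19, 20]: for every real matrix $H\succeq0$,
$$\max\{\langle H,Y\rangle:\ Y\succeq0,\ Y_{ii}=1\}\le\frac\pi2\max_{\sigma_i=\pm1}\sigma^TH\sigma.$$
The program on the left is strictly feasible. By semidefinite duality, its value equals $\min\{\sum_ih_i:\operatorname{diag}(h)\succeq H\}$, and this minimum is attained.

**Step 1: weights for the outliers.** By hypothesis, $v_G=0$ implies $v_S=0$ for $v\in V$. For each $i\in S$ there is therefore a vector $b_i\in\{v_G:v\in V\}$ such that $v_i=\langle b_i,v\rangle$ for all $v\in V$. For any signs $\sigma_i$,
$$\Big\langle\sum_{i\in S}\sigma_ib_i,\ v_G\Big\rangle=\sum_{i\in S}\sigma_iv_i\le\sqrt N\,\|v_G\|_2,$$
so $\|\sum_i\sigma_ib_i\|_2^2\le N$.

Let $H$ be the Gram matrix of the $b_i$. There are $h_i\ge0$ with $H\preceq\operatorname{diag}(h)$ and $\sum_ih_i\le\pi N/2$. Put $d_i=1+h_i$ and $z_i=e_i-b_i$. Each $z_i$ is orthogonal to $V$. Since $S$ and $G$ are disjoint, the Gram matrix of the $z_i$ is $I+H\preceq\operatorname{diag}(d)$. Consequently,
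$$\sum_{i\in S}\frac{\langle z_i,w\rangle^2}{d_i}\le\|w\|_2^2\quad\text{for all }w\in\mathbb R^n,
\qquad
\sum_{i\in S}d_i\le|S|+\frac{\pi N}2. \tag{6}$$

**Step 2: a lower bound on the largest residual.** Write $u=u_0$. For $0\le k\le K$, define
$$\lambda_k=\|r^{(k)}\|_\infty,\qquad F_k=\|r^{(k)}\|_2^2-\|\eta\|_2^2,$$
$$L_k=\sum_{i\in S\setminus T_k}|u_i|,\qquad M_k=\sum_{i\in S\setminus T_k}\frac{u_i^2}{d_i}.$$
By (2) and the hypothesis, every $F_k$ is positive.

We have $r^{(k)}=y-X\theta^{(k)}-\hat u$ for a vector $\hat u$ supported on $T_k$. Put
$$w=r^{(k)}-\eta=X(\theta_0-\theta^{(k)})+u-\hat u.$$
The vector $u-\hat u$ vanishes on $G$. Hence $\langle z_i,w\rangle=u_i$ for $i\in S\setminus T_k$, and (6) gives $\|w\|_2^2\ge M_k$.

The residual is orthogonal to $V$ and vanishes on $T_k\supseteq B$. Hence $\langle r^{(k)},w\rangle=\langle r^{(k)},u\rangle\le\lambda_kL_k$. Expanding $\|\eta\|_2^2=\|r^{(k)}-w\|_2^2$, we obtain
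$$2\lambda_kL_k\ge2\langle r^{(k)},w\rangle=F_k+\|w\|_2^2\ge F_k+M_k. \tag{7}$$
In particular, $L_k>0$.

**Step 3: counting the deletions.** Put $\Phi_k=F_k+M_k$ and $\Psi_k=L_k^2/\Phi_k$. Fix $k<K$, and let $\Phi'=F_{k+1}+M_k>0$. By (2) and (7),
$$\Phi_k-\Phi'\ge\lambda_k^2\ge\frac{\Phi_k^2}{4L_k^2}.$$
Dividing by $\Phi_k\Phi'\le\Phi_k^2$ and multiplying by $L_k^2$ gives
$$\frac{L_k^2}{\Phi'}\ge\Psi_k+\frac14.$$

Let $j$ be the row deleted at this step. If $j\notin S$, the left side equals $\Psi_{k+1}$. If $j\in S$, the Cauchy–Schwarz inequality gives
$$\frac{L_k^2}{\Phi'}=\frac{(L_{k+1}+|u_j|)^2}{\Phi_{k+1}+u_j^2/d_j}\le\Psi_{k+1}+d_j.$$
Summing over $k$, we find
$$\Psi_0+\frac K4\le\Psi_K+\sum_{i\in S\cap T_K}d_i.$$

By Cauchy–Schwarz again, $\Psi_K\le L_K^2/M_K\le\sum_{i\in S\setminus T_K}d_i$. Since $\Psi_0>0$, it follows from (6) that
$$K<4\sum_{i\in S}d_i\le4|S|+2\pi N. \qquad\square$$

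## Appendix B. Proof of Lemma 2

The lemma is a finite, quantitative relative of classical theorems on subspaces of $L_1$, due to Kadec and Pełczyński, Nikishin, Rosenthal and Maurey; see [21, 22]. The blocking below is modeled on the submultiplicativity argument for type constants.

Put $Q=\lceil2/\alpha\rceil$ and $\ell=\lceil4C\ln(1/\rho_0)\rceil$, so that $J=Q^\ell$. Suppose that $S_1,\dots,S_J$ are pairwise disjoint, and that $v_1,\dots,v_J\in V$ satisfy $\|v_j\|_1=1$ and $\|(v_j)_{S_j}\|_1>\rho_0$. For $I\subseteq[J]$, define coordinatewise
$$f_I=\Big(\sum_{j\in I}v_j^2\Big)^{1/2}.$$

If the $g_j$ are independent standard Gaussian variables, then $\mathbb E|\sum_{j\in I}g_jv_j|=\sqrt{2/\pi}\,f_I$ coordinatewise. Apply Definition 2 to $\sum_{j\in I}g_jv_j\in V$ and take expectations. This gives
$$\|(f_I)_U\|_1\le\Big(1-\frac1C\Big)\|f_I\|_1\qquad\text{whenever }|U|\le\alpha n. \tag{8}$$

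Let $\gamma=(1-\frac1{2C})^{1/2}$. We claim that
$$\|f_I\|_1\le(Q\gamma)^t\qquad\text{whenever }|I|=Q^t. \tag{9}$$
This holds for $t=0$. For $t\ge1$, split $I$ into $Q$ parts of equal size, and call their square functions $\phi_1,\dots,\phi_Q$. By induction, $\|\phi_a\|_1\le\beta:=(Q\gamma)^{t-1}$ for every $a$.

Partition $[n]$ into sets $U_1,\dots,U_Q$ such that $\phi_a=\max_{a'}\phi_{a'}$ on $U_a$. Fewer than $1/\alpha\le Q/2$ of these sets have more than $\alpha n$ elements. Thus (8) applies to at least $Q/2$ of them, and
$$\big\|\max_a\phi_a\big\|_1=\sum_a\|(\phi_a)_{U_a}\|_1\le Q\beta-\frac Q2\cdot\frac\beta C=Q\beta\gamma^2.$$
Coordinatewise, $f_I^2\le(\max_a\phi_a)(\sum_a\phi_a)$. The Cauchy–Schwarz inequality therefore gives
$$\|f_I\|_1\le(Q\beta\gamma^2)^{1/2}(Q\beta)^{1/2}=Q\beta\gamma,$$
which proves (9).

Taking $t=\ell$, we obtain $\|f_{[J]}\|_1\le J\gamma^\ell\le Je^{-\ell/(4C)}\le J\rho_0$. On the other hand, $f_{[J]}\ge|v_j|$ for every $j$, and the $S_j$ are disjoint. Hence
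$$\|f_{[J]}\|_1\ge\sum_j\|(v_j)_{S_j}\|_1>J\rho_0,$$
a contradiction. $\square$

## Appendix C. Proof of Theorem 4

Let $x_1,\dots,x_n$ be the rows of $X$, and let $\sigma_i$ be independent random signs.

**Step 1: two properties of the distribution.** We show that, for some $q>1$ and $\Gamma\ge1$,
$$(\mathbb E|x^T\theta|^q)^{1/q}\le\Gamma\|\theta\|_x\ \text{ for all }\theta,
\qquad
\mathbb E\sup_{\|\theta\|_x\le1}\Big|\frac1n\sum_i\sigma_ix_i^T\theta\Big|\le R. \tag{10}$$

In case (A), take $q=2$ and put $\Sigma=\mathbb E\,xx^T$. The supremum is at most $\frac\Gamma n\|\Sigma^{-1/2}\sum_i\sigma_ix_i\|_2$, whose expectation is at most $\Gamma\sqrt{m/n}$.

In case (B), $x^T\theta$ has the law of $\|\theta\|_p\,\xi$. The first inequality therefore holds with $q=(1+p)/2$ and a constant $\Gamma$ depending only on $p$. Moreover, $\|\theta\|_2\le\|\theta\|_p=\|\theta\|_x/\mathbb E|\xi|$, and $\sum_i\sigma_ix_i$ has the law of $n^{1/p}x$. For an independent standard Gaussian vector $g$,
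$$\mathbb E\|x\|_2=\sqrt{\pi/2}\;\mathbb E|g^Tx|=\sqrt{\pi/2}\;\mathbb E|\xi|\;\mathbb E\|g\|_p\le\sqrt{\pi/2}\;\mathbb E|\xi|\;m^{1/p}.$$
These facts give the second inequality.

**Step 2: uniform deviations.** For $A\ge0$, let $\psi_A(t)=\max(|t|-A,0)$. This function is $1$-Lipschitz and vanishes at $0$. By symmetrization and contraction [23, Lemma 6.3 and Theorem 4.12],
$$\mathbb E\sup_{\|\theta\|_x\le1}\Big|\frac1n\sum_i\psi_A(x_i^T\theta)-\mathbb E\psi_A(x^T\theta)\Big|\le4R. \tag{11}$$
For $A>0$ and $\|\theta\|_x=1$, (10) gives $\mathbb E\psi_A(x^T\theta)\le\Gamma^qA^{1-q}$.

Set
$$A_1=(8\Gamma^q)^{1/(q-1)},\qquad\alpha=\frac1{8A_1},\qquad\zeta=\frac{\sqrt\alpha}{48},$$
$$A_2=(\Gamma^q/\zeta)^{1/(q-1)},\qquad c=\min\Big(\frac\alpha{16},\frac\zeta{A_2}\Big).$$
By Markov's inequality, with probability at least $1-12R/\zeta$ the supremum in (11) is at most $\zeta$ for each $A\in\{0,A_1,A_2\}$. We take $C_1=12/\zeta$. Since $R\ge n^{-1/2}$ in both cases, the theorem is vacuous unless $\alpha n\ge16$, which we now assume.

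**Step 3: applying Theorem 1.** On the event above, let $v=X\theta$ with $\|\theta\|_x=1$. Then $\|v\|_1\ge(1-\zeta)n\ge7n/8$. In particular, $X$ has full column rank.

For every set $U$ we have $\|v_U\|_1\le A|U|+\sum_i\psi_A(v_i)$. With $A=A_1$ and $|U|\le\alpha n$, this gives
$$\|v_U\|_1\le\Big(\frac18+\frac18+\zeta\Big)n\le\frac{3n}8.$$
Thus $X$ is $(\alpha,2)$-spread. With $A=A_2$ and $|S|\le cn$, it gives $\|v_S\|_1\le3\zeta n$, so
$$\rho(S)\le4\zeta=\frac{\sqrt\alpha}{12}.$$
The right side is the value of $\rho_0$ in (4) for $C=2$. No set of at most $cn$ rows is therefore heavy.

Theorem 1, with $B=\emptyset$, now gives
$$\frac{7n}8\,\|\theta_*-\theta_0\|_x\le\|X(\theta_*-\theta_0)\|_1\le4\sqrt n\,\epsilon_0,$$
and the theorem follows. $\square$
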